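# Beyond Binary: Near-Optimal Integer Encodings for Linear Congruences Modulo a Prime

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic programming languages that compile to binary decision diagrams must encode each random integer with coin flips. Cao et al. (2023) showed that binary digits let the compiler exploit arithmetic structure. We ask how much better another encoding can do. We consider a fixed number of linear congruences between uniform residues modulo a $b$-bit prime, with a fixed number $m$ of nonzero constant multipliers. For almost all multipliers, a short checksum program needs size $2^{\Theta(b)}$ in binary, while the best nearly uniform encoding gives $2^{\Theta(b^{m/(m+1)})}$. For every choice of multipliers, the best exactly uniform encoding gives size between $2^{\Omega(b/D)}$ and $2^{O((b/D)\log b)}$, where $D$ is an explicit arithmetic parameter. The lower bounds hold for all DNNF circuits, provided that each variable is sampled from its own flips.

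## 1 Introduction

A probabilistic programming language (PPL) based on knowledge compilation turns a program into a Boolean function of independent coin flips. It then builds a binary decision diagram (BDD) for that function, and inference takes time linear in the size of the BDD. This size depends on how random integers are produced from flips. Cao et al. (2023) replaced one-hot vectors with binary digits, so that an addition only has to remember a carry. Their work raises a question: *how far is binary from the best encoding for a given piece of arithmetic?* We study it for linear congruences between uniform residues modulo a $b$-bit prime, with a fixed number $m$ of constant multipliers.

Our first contribution is to show that binary can be far from optimal. For almost all multipliers, a simple checksum needs size $2^{\Omega(b)}$ under the UNIFORM encoding of Cao et al. A nearly uniform encoding adapted to the multipliers achieves $2^{O(b^{m/(m+1)})}$. With one multiplier this is $2^{O(\sqrt b)}$.

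Our second contribution is an exactly uniform encoding for every choice of nonzero multipliers. It reads its digits from a random spanning tree and gives BDDs of size $2^{O((b/D)\log b)}$. The *diameter* $D$ measures how quickly polynomials in the multipliers reach all residues.

Our third contribution is a lower bound of $2^{\Omega(b/D)}$ for the checksum. It holds for all exactly or nearly uniform encodings that give each variable its own flips. The first encoding is therefore optimal up to a constant in the exponent for almost all multipliers. The second is optimal up to a factor $O(\log b)$ in the exponent for all of them.

Section 2 gives an example. Section 3 presents the encodings and Section 4 the lower bounds. Sections 5 and 6 cover related work and limitations. All proofs are in the appendix.

## 2 Motivation

Suppose a record has two fields and two check words, all residues modulo a prime $p$. The following program describes a random record that passes validation.

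```
x  = uniform(0, p);  y  = uniform(0, p)
z0 = uniform(0, p);  z1 = uniform(0, p)
observe(z0 == (x + y) % p)
observe(z1 == (x + c*y) % p)
```

If $c=3$, a BDD can read the binary digits of all four numbers together and keep a few carries. For a typical $b$-bit constant $c$, each bit of $y$ affects the whole of $cy \bmod p$, and this approach fails.

Now give the digits the weights $2^ic^j$, where $(i,j)$ ranges over a square of side about $\sqrt b$. Doubling shifts the square in one direction, and multiplying by $c$ shifts it in the other. A BDD that sweeps across the square needs memory proportional to its perimeter, which is $O(\sqrt b)$ bits. We will see that, for almost all $c$, no encoding improves on this by more than a constant factor.

These particular congruences can of course be solved by linear algebra. Our subject is the size of the compiled representation, which is the quantity that an integer encoding controls.

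## 3 Representing Random Residues

### 3.1 Linear Conditions via BDDs

Fix $m\ge1$. Let $p$ be a sufficiently large prime, $b=\lceil\log p\rceil$ and $\mathbb F=\mathbb Z/p\mathbb Z$. Logarithms are to base 2. Let $c=(c_1,\dots,c_m)$ be nonzero residues. *Almost all* $c$ means all but an $O(1/b)$ fraction.

**Definition 1.** An *encoding* is a function from finitely many independent flips, with biases in $(0,1)$, to $\mathbb F$. It is *exact* if its output is uniform. It is *nearly uniform* if every residue has probability in $[1/(2p),\,2/p]$. Different program variables use disjoint sets of flips.

**Definition 2.** A *linear condition* is a fixed Boolean combination of a fixed number of congruences $\sum_j P_j(c)\,x_j=\tau$ in a fixed number of variables. The $P_j$ are fixed integer polynomials, and the targets $\tau\in\mathbb F$ are arbitrary.

A linear condition is thus a Boolean function of the flips. Our BDDs are ordered, and the order may interleave the flips of different variables. Implied constants may depend on $m$ and on the fixed data in Definition 2, but not on $p$, $c$ or the targets.

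**Definition 3.** Let $A_k\subseteq\mathbb F$ be the set of values $P(c)$, where $P$ is an integer polynomial of degree at most $k$ in each variable whose coefficients have absolute values summing to at most $2^k$. The *diameter* $D$ is the least $k$ with $A_k=\mathbb F$.

Write $\kappa=\lceil b^{1/(m+1)}\rceil$.

**Proposition 1.** *Every $c$ has $\Omega(\kappa)\le D\le b$. Almost all $c$ have $D=\Theta(\kappa)$, as does the choice $c_i=2^{\kappa^i}$. If the $c_i$ are fixed integers, then $D=\Theta(b)$.*

### 3.2 Residue Encodings

#### 3.2.1 A Grid of Digits

Let $\mathcal P$ be the set of polynomials in $m$ variables with degree below $\kappa$ in each variable and coefficients in $\{0,\dots,2^\kappa-1\}$. Algorithm 1 evaluates a random member of $\mathcal P$ and adds a shift that evens out the distribution.

```
Algorithm 1: GRID_INT
  P <- uniform member of 𝒫       // one fair flip per coefficient bit
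  s <- uniform entry of a fixed list of shifts
  return (P(c) + s) mod p
```

**Proposition 2.** *For almost all $c$, there is a list of shifts for which GRID_INT uses $b+O(\kappa^m)$ fair flips and returns each residue with probability $(1\pm2^{-\kappa^m})/p$. Under this encoding, every linear condition has a BDD of size $2^{O(b^{m/(m+1)})}$.*

#### 3.2.2 An Exact Encoding for All Multipliers

GRID_INT is only approximately uniform, and it can fail when the multipliers satisfy a small polynomial relation. To remove both defects, we describe a number system by its carries.

**Definition 4.** A *carry graph* is a directed multigraph, with loops allowed, whose vertices have values in $\mathbb F$. It has a sink of value $0$ and at least one vertex of nonzero value. Each non-sink vertex $v$ has an ordered list of edges, to $v_1,\dots,v_{N_v}$, which includes an edge to the sink and satisfies
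$$N_v\operatorname{val}(v)=\operatorname{val}(v_1)+\dots+\operatorname{val}(v_{N_v}).$$
The *digit* of the $j$th edge is $d(v,j)=\sum_{i\le j}(\operatorname{val}(v)-\operatorname{val}(v_i))$.

```
Algorithm 2: ROTOR_INT
  choose one outgoing edge ρ(v) at each non-sink vertex v,
      uniformly among the choices that contain no cycle
  return (sum of d(v, ρ(v)) over all v) mod p
```

For example, modulo 5 we have $2\cdot1=2+0$ and $3\cdot2=1+0+0$. The vertex of value 1 has digits $-1,0$, and the vertex of value 2 has digits $1,3,0$. Choosing both first edges creates a cycle. The other five choices return $2,4,1,3,0$.

Every carry graph gives an exactly uniform output. In the appendix we build one with narrow levels and with edges only between nearby levels or to the sink. A BDD can then process it one level at a time.

**Proposition 3.** *For every $c$, there is an exact encoding with rational biases under which every linear condition has a BDD of size $2^{O((b/D)\log b)}$.*

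By Proposition 1, this size is polynomial in $b$ for fixed integer multipliers. It is never more than $2^{O(b^{m/(m+1)}\log b)}$.

## 4 Lower Bounds

Two questions remain.

**1)** Can any encoding improve on those of Section 3?

**2)** Can binary match them with a better variable order or compilation target?

We answer both for circuits in decomposable negation normal form (DNNF). These are AND/OR circuits over literals in which the inputs of each AND gate mention disjoint sets of flips. They include BDDs in every variable order (Darwiche and Marquis, 2002).

Put $c_0=1$. The *checksum* is the linear condition
$$z_i=x+c_iy\quad\text{for all } i=0,\dots,m.$$

**Proposition 4.** *For every $c$, and all nearly uniform encodings of $x,y,z_0,\dots,z_m$, every DNNF for the checksum has size $2^{\Omega(b/D)}$.*

The encodings may depend on $c$, differ between variables, and use any number of flips with real biases. The proof extracts from a small circuit a set of residues that is almost closed under addition and under the multipliers. An entropy argument then shows that no such set exists.

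**Proposition 5.** *Encode all variables with UNIFORM$(p)$ (Cao et al., 2023, Algorithm 3). For all but at most $2^{b/2}$ values of $c_1$, every DNNF for the checksum has size $2^{\Omega(b)}$.*

Enumeration gives a matching upper bound of $2^{O(b)}$. Table 1 collects the results.

**Table 1:** Minimum BDD or DNNF size of the checksum.

| Encoding | Multipliers | Lower bound | Upper bound |
|---|---|---|---|
| Binary (UNIFORM) | almost all | $2^{\Omega(b)}$ | $2^{O(b)}$ |
| Best nearly uniform | almost all | $2^{\Omega(b^{m/(m+1)})}$ | $2^{O(b^{m/(m+1)})}$ |
| Best exact | all nonzero | $2^{\Omega(b/D)}$ | $2^{O((b/D)\log b)}$ |

## 5 Related Work

*Integers in PPLs.* The closest work is Cao et al. (2023). Garg et al. (2024) extend binary encodings to discretized continuous densities. De Smet and Zuidberg Dos Martires (2024) evaluate linear arithmetic with the fast Fourier transform, which handles arbitrary distributions but stores vectors of length $2^b$.

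*Decision diagrams.* For binary inputs, multiplication needs exponential BDDs (Bryant, 1991), while linear constraints with small coefficients have small ones (Bartzis and Bultan, 2006). These results fix the encoding, whereas we optimize over it. We use the rectangle property of DNNFs from Bova et al. (2016). Our spanning tree sampler uses the frontier technique of Sekine et al. (1995).

*Sums of dilates.* For $m=1$, the box $\mathcal P$ is the example of Konyagin and Łaba (2006) of a real set $B$ with $B+\lambda B$ small for transcendental $\lambda$. It also resembles a double-base number system (Dimitrov et al., 1999). Conlon and Lim (2023) proved the example optimal up to a constant in the exponent. Modulo a prime, Conlon and Lim (2024) treat sets of fixed density. Our Lemma 5 concerns sets of size at most a small power of $p$, with arbitrary nonzero multipliers. Its proof combines the minimization idea of Petridis (2012) with the entropy fibring argument of Gowers et al. (2025). Diaconis et al. (2014) relate carries to sumsets, and the first step of Lemma 1 is an argument of Glibichuk and Konyagin (2007).

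*Spanning trees.* The uniformity of ROTOR_INT (Lemma 4) is a reformulation of the rotor-router action of the sandpile group on spanning trees (Holroyd et al., 2008). We include a short direct proof.

## 6 Conclusion

For the checksum modulo a prime, the diameter of the multipliers determines the best compiled size up to a logarithmic factor in the exponent. For almost all multipliers, binary is far from this optimum.

The results are asymptotic. We do not give an efficient procedure for finding the carry graph, and the upper bounds do not cover order comparisons or composite moduli. The lower bounds do not apply to compilers that rewrite the program algebraically or encode several variables jointly. Whether exact encodings need the factor $\log b$ remains open.

## A Proofs

### A.1 Preliminaries

The sets $A_k$ are increasing and symmetric, contain $0$ and $\pm1$, and satisfy
$$A_k+A_k\subseteq A_{k+1},\qquad A_j\cdot A_k\subseteq A_{j+k}.$$

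We use the following published results. The first three concern nonempty $X,Y\subseteq\mathbb F$ and appear in Tao and Vu (2006).

- **Cauchy–Davenport.** $|X+Y|\ge\min(p,|X|+|Y|-1)$.
- **Plünnecke–Ruzsa.** If $|X+Y|\le R|Y|$, then the sum of $j$ copies of $X-X$ has size at most $R^{2j}|Y|$.
- **Balog–Szemerédi–Gowers.** Let $R\ge2$ and $|X|,|Y|\le RM$. Suppose that at least $M^2/R$ pairs in $X\times Y$ have their sums in a set of size at most $RM$. Then there are $X'\subseteq X$ and $Y'\subseteq Y$ of size at least $R^{-O(1)}M$ with $|X'+Y'|\le R^{O(1)}M$.
- **Matrix-tree theorem** (Tutte, 1948). Give the edges of a directed multigraph with a sink complex weights $w(v,j)$. Consider the operator $f\mapsto\big(\sum_jw(v,j)(f(v)-f(v_j))\big)_v$ on functions that vanish at the sink. Its determinant is $\sum_\rho\prod_vw(v,\rho(v))$, summed over the acyclic choices $\rho$ of one edge per non-sink vertex.
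- **Rectangles** (Bova et al., 2016). A *proof tree* for an assignment in a DNNF contains the output, all inputs of each of its AND gates, one input of each of its OR gates, and only true literals. Let $T_g$ be the set of flips below a gate $g$. The assignments with a proof tree through $g$ form a product set with respect to $T_g$ and its complement.

### A.2 The Diameter and GRID_INT (Propositions 1 and 2)

We have $|\mathcal P|=2^{\kappa^{m+1}}\ge p$ and $\kappa^{m+1}=b+O(\kappa^m)$. Call $c$ *good* if the members of $\mathcal P$ take at least $p/b^2$ values at $c$.

Almost all $c$ are good. Indeed, distinct members of $\mathcal P$ remain distinct modulo $p$. By the Schwartz–Zippel lemma, they agree at a random $c$ with probability at most $m\kappa/(p-1)$. For uniform $P\in\mathcal P$, the collision probability of $P(c)$ therefore has mean $O(\kappa/p)$ over $c$. It exceeds $b^2/p$ when $c$ is not good, so Markov's inequality gives the claim.

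*Proof of Proposition 1.* Counting polynomials gives $\log|A_k|\le(k+2)^{m+1}$, so $D=\Omega(\kappa)$. Constant polynomials give $D\le b$. For fixed integers $c_i$, the elements of $A_k$ come from integers of size $2^{O(k)}$, so $D=\Omega(b)$.

If $c$ is good, then $A_{\kappa+O(\log b)}$ has at least $p/b^2$ elements. By Cauchy–Davenport, $O(\log b)$ further steps reach $\mathbb F$, so $D=O(\kappa)$. The choice $c_i=2^{\kappa^i}$ is good because $\mathcal P$ then represents every integer in $[0,2^{\kappa^{m+1}})$. ∎

*Proof of Proposition 2.* Let $c$ be good. Let $\mathcal Q$ consist of the integer polynomials with degrees at most $\kappa+O(1)$ and coefficients of size $O(2^\kappa)$. We claim that for every $\tau$,
$$|\{Q\in\mathcal Q:Q(c)=\tau\}|\le2^{O(\kappa^m)}.\tag{1}$$
Choose one member of $\mathcal P$ for each value attained at $c$. Its sums with the polynomials counted in (1) are distinct, and different values give different sums. The count is therefore at most $b^2|\mathcal Q+\mathcal P|/p$. Since $|\mathcal Q+\mathcal P|\le2^{(\kappa+O(1))^{m+1}}$, the claim follows.

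By (1), $P(c)$ takes each value with probability at most $R/p$, where $R=2^{O(\kappa^m)}$. Put $\varepsilon=2^{-\kappa^m}$, and let $N$ be the least power of two above $bR^2/\varepsilon^2$. Choose shifts $s_1,\dots,s_N$ independently and uniformly. For each $\tau$, the quantities $p\Pr_P[P(c)+s_i=\tau]$ are independent, lie in $[0,R]$ and have mean 1. By Hoeffding's inequality, their average deviates from 1 by more than $\varepsilon$ with probability at most $2e^{-2b}<1/p$. Some list therefore works for all $\tau$.

The BDD first reads and remembers the shifts of all variables. Let $X_j\in\mathcal P$ be the polynomial sampled for $x_j$. By (1), each congruence now says that $Q=\sum_jP_jX_j$ is one of $2^{O(\kappa^m)}$ candidates.

The BDD then proceeds in $\kappa$ rounds, least significant bit first. Each round reads one bit of every coefficient of every $X_j$. After $i$ rounds, the partial sum $Q_i$ has $O(\kappa^m)$ coefficients of size $O(2^i)$, and $Q\equiv Q_i\pmod{2^i}$. Each candidate is thus compatible with only $2^{O(\kappa^m)}$ values of $Q_i$. For each congruence, store $Q_i$ if it is compatible with a candidate, and otherwise store "false". A round reads $O(\kappa^m)$ flips, so the total size is $2^{O(\kappa^m)}$. ∎

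### A.3 The ROTOR_INT Encoding (Proposition 3)

#### A.3.1 Growth of the Sets $A_k$

**Lemma 1.** *Let $a_k=\log|A_k|$. Then $a_k-a_{k-1}=O(b/D)$ for all $k\ge1$.*

*Proof. Step 1: $a_k=O((k+1)b/D)$.* Let $j\ge k$ and $N=|A_j||A_k|$. Let $\Xi$ be the set of ratios $e/e'$ with $e\in A_j-A_j$ and $0\ne e'\in A_k-A_k$. We find $\xi$ with
$$\xi-1\in\Xi\quad\text{and}\quad|A_j+\xi A_k|\ge\min(N,p)/2.$$

If $\Xi\ne\mathbb F$, then since $0\in\Xi$, some $\xi\notin\Xi$ has $\xi-1\in\Xi$. For this $\xi$, all $N$ sums are distinct. If $\Xi=\mathbb F$, note that the average over $\xi$ of the number of ordered pairs of equal sums is at most $N+N^2/p$. Choose $\xi$ at or below the average and apply Cauchy–Schwarz.

Write $\xi-1=e/e'$. Then $e'A_j+(e+e')A_k\subseteq A_{j+k+3}$, so
$$|A_{j+k+3}|\ge\min(|A_j||A_k|,p)/2.$$
As $|A_k|\ge3$, after $O(b/a_k)$ applications we reach a set with more than $p/2$ elements. Its sum with itself is $\mathbb F$. Hence $D=O((k+1)b/a_k)$.

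*Step 2: individual increments.* Step 1 handles bounded $k$, so let $k$ be large and $2k/3\le j\le k$. For $I\subseteq\{0,\dots,m\}$, let $\mu_I$ be the product of $c_i^{k-j}$ over the positive $i\in I$, multiplied by $2^{k-j}$ if $0\in I$. Then $\mu_I\in A_{k-j}$, and
$$A_k\subseteq\sum_I\mu_IA_j.$$
To see this, reduce by $k-j$ each exponent that exceeds $j$, and divide each coefficient by $2^{k-j}$, rounding toward zero. The quotients have absolute sum at most $2^j$. The remainders have absolute sum at most $(k+1)^m2^{k-j}\le2^j$.

Take a maximal $T\subseteq A_j$ for which the sets $t+A_{j-m-3}$, $t\in T$, are disjoint. Then $|T|\le|A_{j+1}|/|A_{j-m-3}|$ and $A_j\subseteq T+A_{j-m-2}$. A sum of $2^{m+1}$ elements of $A_{k-m-2}$ lies in $A_{k-1}$, so $A_k\subseteq\sum_I\mu_IT+A_{k-1}$. Therefore
$$a_k-a_{k-1}\le2^{m+1}(a_{j+1}-a_{j-m-3}).$$
Averaging over $j$ bounds this by $O(a_{k+1}/k)$, which is $O(b/D)$ by Step 1. ∎

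#### A.3.2 Building the Carry Graph

Let $h=\lceil12\log b\rceil$. A *short combination* of a set $X$ is a sum of at most $b^{12}$ terms $\gamma x$, with $\gamma\in A_h$ and $x\in X$. Short combinations of $A_k$ lie in $A_{k+2h}$. By Lemma 1, we can fix $K=2^{O((b/D)\log b)}$ such that
$$K\ge b^3,\qquad|A_{2h}|\le K,\qquad|A_{k+2h}|\le K|A_k|\ \text{ for all }k.$$

The next lemma supplies analogues of the low-order and high-order parts of a binary number.

**Lemma 2.** *There are symmetric sets $L_t$, increasing in $t\in\mathbb Z$, and $U_t$, decreasing in $t$, all containing $0$, with the following properties.*

1. *Short combinations of $L_t$ lie in $L_{t+1}$, and those of $U_t$ lie in $U_{t-1}$.*
2. *$L_t+U_t=\mathbb F$ for all $t$.*
3. *For $j\ge0$, the set $W_t^j=L_{t+j}\cap U_{t-j}$ has at most $K^{2j+7}$ elements.*
4. *$L_t=\{0\}$ for $t\le0$, and $U_t=\{0\}$ for $t\ge b+5$.*

*Proof.* Let $L_t=\{0\}$ for $t\le0$. For $t\ge1$, let $L_t$ be the largest of the sets $A_k$ with at most $K^t$ elements. Either $L_t=\mathbb F$ or $|L_t|>K^{t-1}$. Let $n\le b$ be least with $K^n\ge p$, so that $L_t=\mathbb F$ for $t\ge n$. Choose a uniformly random nonzero $u$ and put $U_t=uL_{n+5-t}$. Properties 1 and 4 hold for every $u$.

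For $1\le s,t<n$, the mean of $|L_s\cap uL_t|$ is at most $1+K^{s+t}/p$. With probability at least $3/4$, all these pairs satisfy
$$|L_s\cap uL_t|\le4b^2(1+K^{s+t}/p).$$
For other pairs, one set is $\{0\}$ or $\mathbb F$ and the inequality is immediate. Since $p>K^{n-1}$, property 3 follows.

Next let $s+t=n+3$ with $1\le s,t<n$, so that $|L_s||L_t|\ge Kp$. Let $C$ be the collision probability of $l+ul'$, for independent uniform $l\in L_s$ and $l'\in L_t$. We always have $C\ge1/p$, and the mean of $C$ over $u$ is at most $1/(Kp)+1/(p-1)$. Hence
$$\Pr[C\ge2/p]\le1/K+1/(p-1).$$
With probability at least $3/4$, every such pair therefore has $|L_s+uL_t|>p/2$. For the other pairs with $s+t=n+3$, one set is $\mathbb F$. Adding $L_s+uL_t$ to itself gives $L_{s+1}+uL_{t+1}=\mathbb F$, which is property 2. Some $u$ satisfies both events. ∎

**Lemma 3.** *There is a carry graph whose non-sink vertices lie on $O(b)$ integer levels, and an $r\le b$ with $b^r\le K^{13}$, such that:*

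- *each level has at most $2r$ vertices;*
- *values on level $t$ lie in $W_t^2$;*
- *every $N_v$ is at most $b^9$;*
- *every edge goes to the sink or changes the level by at most 3.*

*Proof.* First, every $g\in W_t^j$ with $j\ge1$ can be written as
$$g=\sum_{s=t-j}^{t+j-1}e_s,\qquad e_s\in W_s^2.\tag{2}$$
Indeed, write $g=l_s+u_s$ with $l_s\in L_s$ and $u_s\in U_s$, taking $l_{t-j}=0$ and $l_{t+j}=g$. Then $e_s=l_{s+1}-l_s=u_s-u_{s+1}$ lies in $L_{s+2}\cap U_{s-1}\subseteq W_s^2$. For large $j$ we have $W_t^j=\mathbb F$, so some $W_s^2$ contains a nonzero element. By property 4, only $O(b)$ of them do.

Let $G_t$ be a maximal subset of $W_t^2$ for which the sums $\sum_{g\in G_t}n_gg$ with $0\le n_g<b$ are distinct. Its elements are nonzero, and some $G_t$ is nonempty. Distinctness gives $|G_t|\le b$. The sums therefore lie in $W_t^3$, so $b^{|G_t|}\le K^{13}$. Put $r=\max_t|G_t|$.

By maximality, each $e\in W_t^2$ has a multiple $ne$, with $1\le n<b$, that is a sum of at most $b^2$ elements of $\pm G_t$.

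For $g\in\pm G_t$, apply (2) to $b^3g\in W_t^3$. Let $N'<b^6$ be the product of the integers $n$ belonging to the six terms. Then $N'b^3g$ is a sum of at most $6N'b^2<N'b^3$ elements of the sets $\pm G_s$ with $|s-t|\le3$. Pad this sum with zeros until it has $N'b^3$ terms.

Place a vertex of value $g$ on level $t$ for each $g\in\pm G_t$. Give it one edge for each term of its sum, sending the zeros to the sink. ∎

#### A.3.3 Correctness and BDD Size

**Lemma 4.** *For every carry graph, the output of ROTOR_INT is uniform on $\mathbb F$.*

*Proof.* Let $\chi$ be a nontrivial additive character of $\mathbb F$. Put $f(v)=\chi(\operatorname{val}(v))$ and $w(v,j)=\chi(d(v,j))$, so that $w(v,0)=w(v,N_v)=1$. The definition of the digits gives $w(v,j)f(v_j)=w(v,j-1)f(v)$. Hence
$$\sum_jw(v,j)\big(f(v)-f(v_j)\big)=f(v)\sum_j\big(w(v,j)-w(v,j-1)\big)=0.$$
The function $f-1$ vanishes at the sink and is not identically zero, because $p$ is prime. It is thus a null vector of the operator in the matrix-tree theorem, and so
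$$\sum_\rho\chi\Big(\sum_vd(v,\rho(v))\Big)=0.$$
All nontrivial Fourier coefficients of the output vanish. ∎

*Proof of Proposition 3.* Use the graph of Lemma 3. Sample the edges $\rho(v)$ one at a time in order of level, each from its conditional distribution given the earlier choices.

Just before a vertex of level $t$, define the *state* as follows. For each processed vertex of level at least $t-3$, it records the first unprocessed vertex, or the sink, reached along chosen edges. There are at most $8r$ entries. Each is the sink or a vertex on levels $t,\dots,t+3$. The number of states is therefore at most
$$(8r+1)^{8r}\le b^{16r}=K^{O(1)}.$$

No unprocessed vertex has an edge to a level below $t-3$. The state thus determines which completions are acyclic, and hence the conditional distribution of the next edge. The state and that edge determine the next state.

For each vertex and reachable state, sample the edge with a fresh if-else chain of at most $b^9$ flips, as in CATEG_INT of Cao et al. (2023). Omit edges of probability zero. The biases are rational, and the encoding is exact by Lemma 4.

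Given a linear condition, order the flips by vertex, then by program variable, then by state and position in the chain. The BDD stores its position, the state of each variable, and the contribution $\sigma$ of the digits read so far to each congruence.

A digit on level $s$ is a sum of at most $2b^9$ elements of $W_s^5$. There are $O(b^2)$ digits, and every coefficient $P_j(c)$ lies in $A_h$ for large $b$. While level $t$ is being read, we therefore have $\sigma\in L_{t+6}$, and the remaining contribution lies in $U_{t-6}$. A congruence with target $\tau$ can hold only if
$$\sigma\in L_{t+6}\cap(\tau-U_{t-6}).$$
Differences of elements of this set lie in $W_t^7$, so it has at most $K^{21}$ elements. Store all other values of $\sigma$ as "false". The BDD has $K^{O(1)}$ nodes. ∎

### A.4 Lower Bounds (Propositions 4 and 5)

Let $q=m+2$ and $(\gamma_1,\dots,\gamma_q)=(1,1,c_1,\dots,c_m)$. For $B\subseteq\mathbb F$, write $\Gamma(B)=\gamma_1B+\dots+\gamma_qB$.

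#### A.4.1 Small Sets Expand

**Lemma 5.** *If $2\le|B|\le p^{1/(2q)}$, then $|\Gamma(B)|\ge|B|^{1+\Omega(1/D)}$.*

*Proof.* Write $|\Gamma(B)|=|B|^{1+\eta}$, where $\eta>0$ by Cauchy–Davenport. Let $\lambda=1+2\eta$, and let $H$ denote Shannon entropy. For a tuple $X=(X_1,\dots,X_q)$ of independent random residues, define
$$\Phi(X)=\frac1q\sum_{s=1}^qH\Big(\sum_i\gamma_{i+s}X_i\Big)-\frac\lambda q\sum_iH(X_i),$$
with indices modulo $q$. This is unchanged by shifting the tuple cyclically, or by multiplying all its entries by the same nonzero scalar.

By compactness, some $X^*$ minimizes $\Phi$ among tuples supported in $B$. Comparison with the uniform tuple gives $\Phi(X^*)\le-\eta\log|B|$. An independent sum has at least the entropy of each summand, so $\Phi(X^*)\ge-(2\eta/q)\sum_iH(X_i^*)$. Some $X_i^*$ therefore has entropy at least $\frac12\log|B|$. The sum $R_0=X_1^*+\dots+X_q^*$ then satisfies
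$$\tfrac12\le H(R_0)\le q\log|B|\le\tfrac12\log p.\tag{3}$$

*Step 1: adding $X^*$ never increases $\Phi$.* Let $Y$ be any tuple of independent residues, independent of $X^*$, and put $Z=X^*+Y$. For every linear form $\Lambda$, the chain rule gives
$$H(\Lambda X^*)+H(\Lambda Y)=H(\Lambda Z)+H(\Lambda X^*\mid\Lambda Z)\ge H(\Lambda Z)+H(\Lambda X^*\mid Z).$$
Equality holds when $\Lambda$ selects one coordinate. Given $Z=z$, the entries of $X^*$ remain independent and supported in $B$. Hence
$$\Phi(X^*)+\Phi(Y)\ge\Phi(Z)+\mathbb E_z\Phi(X^*\mid Z=z)\ge\Phi(Z)+\Phi(X^*).$$
Thus $\Phi(X^*+Y)\le\Phi(Y)$. By invariance, the same holds for every cyclic shift and nonzero multiple of $X^*$.

*Step 2: entropy grows slowly.* The sum of independent copies of the $q$ cyclic shifts of $X^*$ is a tuple of independent copies of $R_0$. Let $R$ be any sum of nonzero multiples of independent copies of $R_0$. Applying Step 1 repeatedly, starting from the zero tuple, shows that $\Phi\le0$ on a tuple of independent copies of $R$.

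Define $R_{k+1}=\sum_i\gamma_iR_k^{(i)}$, where the $R_k^{(i)}$ are independent copies of $R_k$. Each $R_k$ is a sum of the above kind, so $H(R_{k+1})\le\lambda H(R_k)$. With (3), this gives
$$H(R_k)\le\tfrac12\lambda^k\log p.\tag{4}$$

*Step 3: $R_k$ is almost uniform for $k=(m+3)D$.* Write $\widehat R(\xi)=\mathbb E\,e^{2\pi i\xi R/p}$. With $R_0'$ an independent copy of $R_0$, define
$$\|\xi\|^2=1-|\widehat{R_0}(\xi)|^2=\tfrac12\,\mathbb E\big|e^{2\pi i\xi(R_0-R_0')/p}-1\big|^2.$$
The second expression shows that $\|\cdot\|$ is symmetric and subadditive. The mean of $\|\xi\|^2$ over $\xi$ is $\Pr[R_0\ne R_0']\ge1-\max_t\Pr[R_0=t]$. By (3) and Fano's inequality, this is at least $1/(4b)$. Fix $\xi_0$ with $\|\xi_0\|^2\ge1/(4b)$.

Let $\xi\ne0$. Since $\xi_0/\xi\in A_D$, the residue $\xi_0$ is a sum of at most $2^D$ terms $\pm\mu\xi$, where each $\mu$ is a monomial in $c$ with exponents at most $D$. One of these terms has $\|\mu\xi\|^2\ge4^{-D}/(4b)$.

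Because $\gamma_1=\gamma_2=1$, the expansion of $R_k$ contains at least $2^{k-mD}=8^D$ independent copies of $\mu R_0$. Using $D=\Omega(\kappa)$, we get
$$|\widehat{R_k}(\xi)|^2\le\exp\!\big(-2^D/(4b)\big)\le1/p.$$
By Parseval's identity, $R_k$ has collision probability at most $2/p$, so $H(R_k)\ge\log p-1$. Now (4) gives $\lambda^k\ge3/2$, and hence $\eta=\Omega(1/D)$. ∎

#### A.4.2 From Circuits to Sets

For a circuit of size $S$, write $f\lesssim g$ if $f\le S^{O(1)}g$. Write $f\approx g$ if both $f\lesssim g$ and $g\lesssim f$.

**Lemma 6.** *Fix $0<\delta<1/2$. Suppose the checksum has a DNNF of size $S$ under nearly uniform encodings. Then there are a set $B\subseteq\mathbb F$ and an assignment $\alpha$ to some of the flips such that*
$$p^\delta\lesssim|B|\lesssim p^{2\delta},\qquad|\Gamma(B)|\lesssim|B|,\qquad\Pr[y=t\mid\alpha]\gtrsim p^{-2\delta}\ \text{ for all }t\in B.$$

*Proof.* Fix arbitrarily the flips that affect no variable. The encodings are onto, every value of a variable occurs in a solution, and each variable of a solution is determined by the others. The checksum therefore depends on every remaining flip. So there are at most $S$ flips, and $b\lesssim1$. At polynomial cost, we may assume that the circuit has fan-in two, has no constants, and is smooth: the inputs of each OR gate mention the same flips.

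Let $\Pr_E$ denote probability conditioned on the checksum. Call $(x,y)$, $(x,z_i)$ and $(y,z_i)$ the *free pairs*. Any values of a free pair extend to exactly one solution. By near uniformity, the law of the flips of a free pair under $\Pr_E$ is at most $4^{m+1}$ times their law under $\Pr$.

*Step 1: choosing a gate.* For a gate $g$ and an assignment $\omega$, let $\pi_g(\omega)$ be the probability that $x$ keeps its value when the flips in $T_g$ are resampled. This depends only on the flips of $x$. At a literal, $\mathbb E[1/\pi_g]\le2$. At an AND gate with inputs $g'$ and $g''$,
$$\mathbb E[\pi_{g'}\pi_{g''}/\pi_g]\le1.$$
To check this, fix the flips outside $T_g$, and let $\theta_s$ be the resulting probability that $x=s$. The probabilities of $x=s$ given $T_{g'}$ and given $T_{g''}$ are independent, each with mean $\theta_s$. The event $x=s$ thus contributes at most $\theta_s^2/\theta_s$, and these bounds sum to 1.

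By Markov's inequality and a union bound, with $\Pr_E$-probability at least $1/2$ all these ratios are $\lesssim1$. Take such an $\omega$. At the output gate, $\pi_g\le2/p\le p^{-\delta}$. Descend a proof tree for as long as some input in the tree has $\pi\le p^{-\delta}$. By smoothness we stop at an AND gate or a literal, where
$$p^{-2\delta}\lesssim\pi_g(\omega)\le p^{-\delta}.$$

Now pigeonhole over gates and dyadic ranges. We obtain a gate $g$ and a number $M$, with $p^\delta\lesssim M\lesssim p^{2\delta}$, such that the following event has $\Pr_E$-probability $\gtrsim1$: the assignment has a proof tree through $g$, and $\pi_g\in[1/M,2/M]$.

*Step 2: a dense set of solutions.* Write $\omega=(\alpha,\beta)$, where $\beta$ assigns $T_g$. Conditioned on having a proof tree through $g$, the parts $\alpha$ and $\beta$ are independent, by the rectangle property. Fix an $\alpha$ for which $\pi_g\in[1/M,2/M]$ has conditional probability $\varepsilon\gtrsim1$.

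Let $\nu$ be the resulting law of the solution $w=(x,y,z_0,\dots,z_m)$. For each variable $v$, let $\mu_v(t)=\Pr[v=t\mid\alpha]$, with no other conditioning. Thus $\pi_g=\mu_x(w_x)$.

For a free pair $(u,v)$, the conditional law of its flips in $T_g$ is $\lesssim$ their original law, because the rectangle has $\Pr_E$-probability $\gtrsim1$. Hence
$$\nu(w)\lesssim\mu_u(w_u)\,\mu_v(w_v).$$
The right side sums to 1 over all solutions. So for any $\varepsilon'$, the solutions with $\nu(w)<\varepsilon'\mu_u(w_u)\mu_v(w_v)$ have total mass at most $\varepsilon'$. Discard them for each of the $2m+3$ free pairs, taking $\varepsilon'=\varepsilon/(4m+6)$. This leaves a set $G$ of solutions with $\nu(G)\gtrsim1$, on which
$$\mu_x(w_x)\approx1/M,\qquad\nu(w)\approx\mu_u(w_u)\mu_v(w_v)\ \text{ for every free pair.}$$

Comparing $(x,z_i)$ with $(y,z_i)$, and then with $(x,y)$, gives $\mu_v(w_v)\approx1/M$ for every variable $v$. Thus $\nu(w)\approx M^{-2}$ on $G$. It follows that $|G|\gtrsim M^2$, while each variable takes $\lesssim M$ values on $G$.

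*Step 3: extracting $B$.* View $G$ as a bipartite graph between the values of $x$ and the values of $y$. Delete the $x$-values of less than half the average degree. There remain $\gtrsim M^2$ edges, and every remaining $x$-value has degree $\gtrsim M$. The sums along edges are values of $z_0$, so there are $\lesssim M$ of them.

By Balog–Szemerédi–Gowers and Plünnecke–Ruzsa, there is a set $X'$ of $\gtrsim M$ remaining $x$-values for which the sum of $q$ copies of $X'-X'$ has size $\lesssim M$. There are $\gtrsim M^2$ edges leaving $X'$. Let $B$ consist of the $y$-values with at least half the average number of neighbors in $X'$. Then $|B|\approx M$, and each $t\in B$ has $\gtrsim M$ such neighbors and $\mu_y(t)\approx1/M$.

For each $i$ and each $t\in B$, the translate $c_it+X'$ contains $\gtrsim M$ of the $\lesssim M$ values of $z_i$. A maximal disjoint family of these translates therefore has $\lesssim1$ members. So $c_iB$ is covered by $\lesssim1$ translates of $X'-X'$. Adding these covers gives $|\Gamma(B)|\lesssim M$. ∎

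#### A.4.3 Completing the Proofs

*Proof of Proposition 4.* Let $\delta=1/(6q)$, and let $\varepsilon_0>0$ be a sufficiently small constant. If $S\ge p^{\varepsilon_0}$, we are done. Otherwise the set of Lemma 6 satisfies $p^{\delta/2}\le|B|\le p^{1/(2q)}$. By Lemma 5,
$$S^{O(1)}\ge|\Gamma(B)|/|B|\ge|B|^{\Omega(1/D)}=2^{\Omega(b/D)}.\qquad∎$$

*Proof of Proposition 5.* UNIFORM$(p)$ selects one of at most $b$ intervals whose lengths are powers of two. It then selects a point of that interval using independent fair bits. Given any partial assignment $\alpha$, the law of $y$ is therefore a mixture of at most $b$ components. Each is uniform on a translate of the subset sums of some set $I\subseteq\{1,2,4,\dots,2^{b-1}\}$.

Suppose $S<p^{\varepsilon_0}$ for a sufficiently small constant $\varepsilon_0>0$, and apply Lemma 6 with $\delta=1/150$. Each $t\in B$ has conditional probability at least $p^{-1/50}$, so it lies in a component with $|I|\le b/50$. One such component contains a set $B'\subseteq B$ with $|B'|\ge|B|/b$. Since $|B|\gtrsim p^\delta$,
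$$|B'+c_1B'|\le|\Gamma(B)|\le S^{O(1)}|B|<|B'|^2.$$

Two of these sums must coincide. Hence $c_1$ is a ratio of two differences of elements of $B'$. Each difference is a signed sum of at most $b/50$ distinct powers of two below $2^b$. The number of such signed sums is at most
$$\sum_{j\le b/50}\binom bj2^j\le2^{b/4}.$$
So at most $2^{b/2}$ values of $c_1$ allow $S<p^{\varepsilon_0}$. ∎
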